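\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nested Convex Bodies are Optimally Chaseable\\ in 2-Concave Norms and in Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In nested convex body chasing, closed convex sets $F_1\supset\dots\supset F_n$ in a $d$-dimensional normed space are revealed one at a time. A player must step into each of them and pays the length of its path. Bansal et al.\ (SODA 2018) bounded the competitive ratio by a function of $d$. Chen, Liang and Wang recently determined its order for the $\ell_p$ norms.

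We obtain tight bounds for much larger classes of norms. The ratio is $O(\kappa\sqrt d)$ on every $d$-dimensional subspace of a space whose norm is unconditional and has $2$-concavity constant $\kappa$. This contains the upper bounds for all $\ell_p$ norms. It is optimal whenever $\kappa=O(1)$, because the ratio is at least $\frac23\sqrt d$ in every norm. For symmetric norms of vectors and of square matrices we give an explicit formula for the ratio. It is correct up to a constant factor under a growth condition, and up to a polylogarithmic factor always. The condition holds for all Schatten, Ky Fan and top-$k$ norms; for example, the nuclear norm has ratio $\Theta(\sqrt d)$. In Euclidean space we get one algorithm that, for every $k$, is $O(\sqrt k\log^{12}(ed/k))$-competitive against solutions that change only $k$ coordinates. The algorithms are deterministic, and we make no claim about their running time.
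\end{abstract}

\section{Introduction}\label{sec:intro}

Friedman and Linial~\cite{FL93} posed the following online problem, known as \emph{convex body chasing}. A player starts at a point $v_0$ of a $d$-dimensional normed space. In round $t$ it is shown a convex set $F_t$, chooses $v_t\in F_t$, and pays $\|v_t-v_{t-1}\|$. Its total cost is compared with that of the best path chosen in hindsight. The optimal competitive ratio is now known to be $\Theta(d)$ in every norm \cite{AGGT20,Sel20,Chr26}.

\paragraph{Nested Convex Body Chasing.}
When the requests satisfy $F_1\supset F_2\supset\cdots$, the answer depends on the norm. Bansal, B\"ohm, Eli\'a\v s, Koumoutsos and Umboh~\cite{BBE18} introduced this case and gave an $O(6^d(d!)^2)$-competitive algorithm. After a series of improvements, the ratio is known to be $\Theta(\sqrt d)$ in Euclidean space and $\Theta(d)$ in $\ell_\infty^d$. We ask which other norms are as easy as the Euclidean one, and how to compute the ratio of a given norm.

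\subsection{Connections and Related Work}

\paragraph{General Norms.}
Argue, Bubeck, Cohen, Gupta and Lee~\cite{ABC19} gave an $O(d\log d)$-competitive algorithm in every norm, and Sellke~\cite{Sel20} improved this to $d$. Bubeck, Klartag, Lee, Li and Sellke~\cite{BKL20} proved the bound $O(\sqrt{d\Lambda\log d})$, where $\Lambda$ is the range on the unit ball of a function that is $1$-strongly convex in the norm. For $\ell_1^d$ and for the nuclear norm this is $O(\sqrt d\log d)$. In these two spaces a factor $\sqrt{\log d}$ comes from $\Lambda$ itself, so the optimal ratio cannot be expressed through $\sqrt{d\Lambda}$.

\paragraph{The $\ell_p$ Norms.}
The closest work to ours is that of Chen, Liang and Wang~\cite{CLW26}. They proved that the ratio in $\ell_p^d$ is $\Theta(\max\{\sqrt d,d^{1-1/p}\})$, matching the lower bounds of \cite{FL93,BKL20}. Their algorithm uses a hierarchy of quadratic penalties with randomly perturbed centers, and ours is built on the same mechanism. Their perturbations have independent Laplace coordinates, and their penalty is a sum over coordinates that is designed for $\ell_p$.

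\paragraph{Two Norms.}
Mart\'inez-Rubio and Guzm\'an~\cite{MG26} chase nested subsets of the $\ell_p$ ball while paying for movement in $\ell_q$, and apply this to convex optimization. For at most $d$ requests they determine the optimal movement up to logarithmic factors. Our second theorem also allows two norms, and holds for any number of requests.

\subsection{Our Results}

We write $\CR$ for the optimal competitive ratio of deterministic algorithms on nested requests. All implicit constants are absolute unless stated otherwise.

A norm on $\R^D$ is \emph{unconditional} if $\|x\|$ depends only on $|x_1|,\dots,|x_D|$. Its \emph{$2$-concavity constant} is the least $\kappa$ such that
\[
\Big(\sum_i\|x_i\|^2\Big)^{1/2}\le\kappa\,\Big\|\Big(\sum_i x_i^2\Big)^{1/2}\Big\|
\]
for all finite families of vectors $x_i$. Squares and square roots of vectors are taken coordinatewise. For unconditional norms, $\kappa$ is bounded if and only if the cotype $2$ constant is bounded~\cite[Section 1.f]{LT79}.

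\begin{theorem}\label{thm:concave}
Let $\R^D$ carry an unconditional norm with $2$-concavity constant $\kappa$. On every $d$-dimensional subspace, $\CR=O(\kappa\sqrt d)$, independently of $D$. In every $d$-dimensional normed space, $\CR\ge\frac23\sqrt d$.
\end{theorem}

The space $\ell_p^d$ has $\kappa=1$ for $p\le2$ and $\kappa\le d^{1/2-1/p}$ for $p\ge2$, so Theorem~\ref{thm:concave} contains the upper bounds of~\cite{CLW26}. It also gives $\CR=\Theta(\sqrt d)$ for every norm obtained by nesting weighted $\ell_p$ norms with exponents in $[1,2]$, to any depth, and composing with an injective linear map. A norm that embeds into $\ell_1^{O(d)}$ with constant distortion inherits this bound from~\cite{CLW26}, but we need no such embedding. Proposition~\ref{prop:kappa} shows that $\kappa$ is the right parameter for a statement of this form.

Our second result concerns symmetric norms, in two settings.
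\begin{itemize}
\item \emph{Vectors.} The space is $\R^r$, so $d=r$. Let $s_1(x)\ge\dots\ge s_r(x)$ be the absolute values of the coordinates of $x$.
\item \emph{Matrices.} The space is $\R^{r\times r}$, so $d=r^2$. Let $s_1(x)\ge\dots\ge s_r(x)$ be the singular values of $x$.
\end{itemize}
A norm is \emph{symmetric} if it depends only on $s(x)$; for matrices these are the unitarily invariant norms. The \emph{rank} of $x$ is the number of nonzero $s_i(x)$, and $\one_m$ is an element of rank $m$ whose nonzero $s_i$ equal $1$. We write $|x|$ for the Euclidean (Frobenius) norm.

Let the player pay in a symmetric norm $\|\cdot\|$ and the offline solution in a symmetric norm $\|\cdot\|_\circ$. In the usual problem the two are equal. Put
\[
b_m=\max\{\|x\|:\ |x|=1,\ \operatorname{rank}x\le m\},\qquad
\sigma_m=\frac{m}{\|\one_m\|_\circ},\qquad A_m=b_m\sigma_m,\qquad \varrho=\sqrt{d/r}.
\]

\begin{theorem}\label{thm:sym}
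For any two symmetric norms, in either setting,
\[
\frac{\varrho A_r}{23}\ \le\ \CR\ \le\ O\Big(\varrho\max_{1\le m\le r}A_m\log^{12}\frac{er}{m}\Big).
\]
In particular, $\CR=\Theta(\varrho A_r)$ under the growth condition that $A_m=O(A_r/\log^{12}(er/m))$ for all $m$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item For the Schatten $p$-norm on $\R^{r\times r}$, $\CR=\Theta(r^{\max\{1,\,3/2-1/p\}})$, uniformly in $1\le p\le\infty$.
\item For the norm $s_1+\dots+s_k$, $\CR=\Theta(d/\sqrt k)$ on vectors and $\CR=\Theta(r^{3/2}/\sqrt k)$ on matrices, uniformly in $k$.
\item If the player pays in $\ell_q^d$ and the offline solution in $\ell_p^d$, then $\CR=\Theta_\beta(d^\beta)$, provided that $\beta=1-1/p+\max\{0,1/q-1/2\}$ is positive.
\item In Euclidean space, some algorithm pays $O\big(\sum_i s_i(x-v_0)\log^{12}(ed/i)\big)$ for every $x\in F_n$. If $x-v_0$ has at most $k$ nonzero coordinates, this is $O(\sqrt k\log^{12}(ed/k))\cdot|x-v_0|$.
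\end{enumerate}
\end{corollary}

The upper bounds in (a) for $p\ge2$ and in (b) for $k\le\sqrt r$ also follow from~\cite{CLW26} by comparison with the Euclidean norm. Part (d) refines the Euclidean theorem of~\cite{CLW26}, which is the case $k=d$.

Since $A_m$ is nondecreasing, the bounds of Theorem~\ref{thm:sym} always differ by at most a factor $O(\log^{12}(er))$. We do not close this gap when the growth condition fails. Some logarithm is necessary there: Proposition~\ref{prop:log} gives a symmetric norm with $\CR=\Omega(A_d\log d)$.

\paragraph{Techniques.}
Section~\ref{sec:bounded} shows that a body can be chased cheaply if it has a \emph{ladder}, which is a suitable sequence of increasingly convex penalties. That section is the argument of~\cite[Section 4]{CLW26}, reworked for Gaussian noise and arbitrary quadratic forms. The recursive potential, the inequality (S2), the restarts and the estimate in Claim~\ref{clm:stale} come from their work. So do the use of very weak quadratic penalties, the truncation of the noise, and the function $\sqrt{1+t^2}$.

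Our contribution to the upper bounds is the construction of ladders. For Theorem~\ref{thm:concave} we build a penalty from the dual unit ball, as a supremum over coordinate weights. A change of density in the style of Lewis~\cite{Lew78} then removes the ambient dimension. For Theorem~\ref{thm:sym} we cover the offline unit ball by a Minkowski sum of simple bodies and interleave their ladders. This step is where we need quadratic forms that act on only a part of the space.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Nested Convex Body Chasing]
The requests are nonempty closed convex sets $F_1\supset\dots\supset F_n$. An online algorithm chooses $v_t\in F_t$ knowing only $F_1,\dots,F_t$, and pays $\sum_{t=1}^n\|v_t-v_{t-1}\|$. It is $c$-competitive if this is always at most $c\cdot\OPT$, where $\OPT=\min_{x\in F_n}\|x-v_0\|_\circ$. Unless stated otherwise, $\|\cdot\|_\circ=\|\cdot\|$.
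\end{definition}

We take $v_0=0$. We work in a finite-dimensional Euclidean space $H$, with Euclidean norm $|\cdot|$ and standard Gaussian vector $Z$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$. A \emph{body} is a nonempty compact convex set, and $\osc_B R=\max_BR-\min_BR$.

For a seminorm $M$, we call a continuous function $R$ on a body $B$ \emph{$M$-convex} if
\[
\tfrac12R(x+v)+\tfrac12R(x-v)-R(x)\ge\tfrac12M(v)^2\qquad\text{whenever }x\pm v\in B.
\]
Equivalently, $t\mapsto R(x+tv)-\frac12t^2M(v)^2$ is convex along every segment in $B$. The following standard facts are immediate from this.

\begin{prop}\label{prop:convex}
Let $R$ be $M$-convex on $B$.
\begin{enumerate}[(a)]
\item For a linear map $P$, the function $R+\frac12|P\cdot|^2$ is $(M^2+|P\cdot|^2)^{1/2}$-convex.
\item If $p$ maximizes $\ip zx-R(x)$ over a body $K\subset B$, then the value at any $y\in K$ is smaller by at least $\frac12M(p-y)^2$.
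\end{enumerate}
\end{prop}

We use three more classical facts.
\begin{itemize}
\item \emph{John's theorem}~\cite{Joh48}. Every $d$-dimensional normed space has a Euclidean norm $|\cdot|\ge\|\cdot\|$ and a random vector $f$ with $\|f\|_*=1$ and $\E ff^\top=I/d$.
\item An $r\times r$ standard Gaussian matrix satisfies $\E s_1(Z)\le2\sqrt r$ \cite{DS01}.
\item If $\psi$ is smooth, $X$ and $Y$ are symmetric matrices, and $X$ has eigenvalues $\lambda_i$, then in an eigenbasis of $X$,
\begin{equation}\label{eq:dk}
\frac{d^2}{dt^2}\Big|_{t=0}\tr\psi(X+tY)=\sum_{i,j}\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}\,Y_{ij}^2 .
\end{equation}
The quotient is read as $\psi''(\lambda_i)$ when $\lambda_i=\lambda_j$ \cite[Section V.3]{Bha97}.
\end{itemize}

\section{Algorithm}\label{sec:alg}

We say that a body $B$ is \emph{$V$-chaseable} if some online algorithm travels at most $V$ on every nested sequence of bodies in $B$, not counting its first move. The guess-and-double argument of~\cite{BBE18} reduces our task to proving bounds of this kind.

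\begin{lemma}[Reduction to Bounded Chasing]\label{lem:reduction}
Let $B_\circ$ be the unit ball of $\|\cdot\|_\circ$. If $B_\circ$ is $V$-chaseable and $\|x\|\le V$ on $B_\circ$, then $\CR\le12V$.
\end{lemma}

\begin{proof}
Let $\delta_t=\min_{x\in F_t}\|x\|_\circ$, which is nondecreasing. Stay at $0$ while $\delta_t=0$. For $j\in\mathbb Z$, stage $j$ consists of the rounds with $2^{j-1}<\delta_t\le2^j$. In this stage, run a scaled copy of the given algorithm on the sets $F_t\cap2^jB_\circ$. The first move of the stage costs at most $2^{j+1}V$, and the others cost at most $2^jV$ together. If $j^*$ is the last stage, the total is at most $6V2^{j^*}\le12V\delta_n$.
\end{proof}

\subsection{Bounded Chasing Algorithm}\label{sec:bounded}

\begin{definition}[Ladder]
A \emph{ladder} for a body $B\subset H$ consists of a continuous function $R_0$ on $B$ and \emph{rungs} $(P_i,\mu_i,T_i)$ for $i\ge0$. Here $P_i\colon H\to H$ is linear, $\mu_i,T_i>0$, and $\mu_i\to\infty$. With $R_{i+1}=R_i+\frac12|P_i\cdot|^2$, we require every $R_i$ to be both $\sqrt{\mu_i}\,\|\cdot\|$-convex and $|P_i\cdot|$-convex. The \emph{loss} of the ladder is $\sum_i(\mu_iT_i)^{-1/4}$. Its \emph{cost} is $\osc_BR_0+\sum_i\omega_i$, where
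\[
\omega_i=\E\max_{v\in B-B}\Big(\sqrt{T_i}\,\ip Z{P_iv}-\tfrac12|P_iv|^2\Big).
\]
\end{definition}

\begin{theorem}[Bounded Chasing Theorem]\label{thm:ladder}
A body with a ladder of cost $V$ and loss $\eps$ is $3e^{14\eps}V$-chaseable.
\end{theorem}

The proof descends the ladder one rung at a time. For a body $K\subset B$, write
\[
R_K^*(z)=\max_{x\in K}\big(\ip zx-R(x)\big).
\]
An \emph{$(R,\eta,\Gamma)$-scheme} consists of a function $\Psi_K\colon H\to\R$ and a map $c_K\colon H\to K$ for every body $K\subset B$, and an online algorithm $\mathcal A_z$ for every $z\in H$, with the following properties.
\begin{enumerate}
\item[(S1)] $R_K^*\le\Psi_K\le R_K^*+\eta$.
\item[(S2)] If $L\subset K$ and $R$ is $M$-convex, then for all $z,z'$,
\[
\Psi_K(z)-\Psi_L(z')-\ip{z-z'}{c_L(z')}\ge\tfrac12M\big(c_K(z)-c_L(z')\big)^2 .
\]
\item[(S3)] On bodies $B\supset F_1\supset\dots\supset F_n$, the algorithm $\mathcal A_z$ outputs points $v_t\in F_t$ that are Borel functions of $z$. They satisfy $v_1=c_{F_1}(z)$ and
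\[
\sum_{t=2}^n\|v_t-v_{t-1}\|+\|v_1-v_n\|\le\Gamma\big(\Psi_{F_1}(z)-\Psi_{F_n}(z)\big).
\]
\end{enumerate}
We call the left side in (S3) the \emph{tour length}. Adding (S2) for $L=K$ in both orders gives
\begin{equation}\label{eq:mono}
M\big(c_K(z)-c_K(z')\big)^2\le\ip{z-z'}{c_K(z)-c_K(z')} .
\end{equation}
For $R=R_i$ we may take $M$ to be a norm, so $c_K$ is Lipschitz. By (S2) it is a subgradient of $\Psi_K$. Hence $\Psi_K$ is convex and continuously differentiable, with bounded gradient $c_K$.

The top of the ladder is handled by a Steiner-type point, as in \cite{BKL20,Sel20,CLW26}.

\begin{lemma}\label{lem:base}
For every $J$ there is an $(R_J,C_H/\mu_J,2)$-scheme, where $C_H<\infty$ does not depend on $J$.
\end{lemma}

\begin{proof}
Write $R=R_J$, and let $p_K(z)$ be the maximizer in $R_K^*(z)$. By Proposition~\ref{prop:convex}(b), the pair $(R_K^*,p_K)$ satisfies (S2), and
\[
R_K^*(z+y)\le R_K^*(z)+\ip y{p_K(z)}+\|y\|_*^2/(2\mu_J).
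\]
Let $Y$ have density proportional to $e^{-\|y\|_*}$. Put $\Psi_K(z)=\E R_K^*(z+Y)$ and $c_K(z)=\E p_K(z+Y)$. The last display and Jensen's inequality give (S1) with $C_H=\frac12\E\|Y\|_*^2$. Jensen's inequality also gives (S2).

For $L\subset K$, the function $U=\Psi_K-\Psi_L$ is the convolution of a nonnegative function with the density of $Y$. Hence $U(z+h)\le e^{\|h\|_*}U(z)$, and so $\|c_K(z)-c_L(z)\|=\|\nabla U(z)\|\le U(z)$. Thus $v_t=c_{F_t}(z)$ satisfies (S3) with $\Gamma=2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\eps_i=(\mu_iT_i)^{-1/4}$ and $\Gamma\ge2$. If there is an $(R_{i+1},\eta,\Gamma)$-scheme, then there is an $(R_i,\eta+\omega_i,(1+14\eps_i)\Gamma)$-scheme.
\end{lemma}

These two lemmas imply Theorem~\ref{thm:ladder}. Indeed, $V>0$ unless $B$ is a point, so we can choose $J$ with $C_H/\mu_J\le V/2$. Descending to $R_0$ gives a scheme with $\Gamma\le2e^{14\eps}$. By (S1), $\Psi_{F_1}(0)-\Psi_{F_n}(0)\le\frac32V$, so $\mathcal A_0$ is the required algorithm.

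We now prove Lemma~\ref{lem:step}. We write $R,P,\mu,T$ for $R_i,P_i,\mu_i,T_i$, and denote the given scheme by $\tilde\Psi,\tilde c,\tilde{\mathcal A}$.

\paragraph{Algorithm.}
Fix $z$, and define
\[
\xi(u)=z+P^\top(u+\sqrt TZ),\qquad
\Theta_K(u)=\E\tilde\Psi_K(\xi(u))-\tfrac12|u|^2,\qquad
S_K(u)=P\,\E\tilde c_K(\xi(u)).
\]
The function $R_{i+1}$ is $\sqrt2|P\cdot|$-convex, so \eqref{eq:mono} shows that $S_K$ is $\frac12$-Lipschitz. Also $\nabla\Theta_K(u)=S_K(u)-u$, and $\Theta_K\to-\infty$ at infinity. Hence $\Theta_K$ has a unique maximizer $u_K$, the fixed point of $S_K$. Put
\[
\Psi_K(z)=\Theta_K(u_K),\qquad c_K(z)=\E\tilde c_K(\xi(u_K))\in K .
\]
Then $u_K=Pc_K(z)$. The algorithm $\mathcal A_z$ works in phases, with threshold $\tau=\sqrt{T/\mu}$.

\paragraph{Description of a phase.}
A phase that begins with the request $F_s$ has center $c=c_{F_s}(z)$. For every value of $Z$ we run $\tilde{\mathcal A}_{\xi(Pc)}$ on $F_s,F_{s+1},\dots$, and we play the expectation of its output. The first request $F_t$ with $\Psi_{F_s}(z)-\Psi_{F_t}(z)>\tau$ is not served in this way; it begins a new phase.

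\paragraph{Analysis.}
The output is feasible by convexity, and it is Borel in $z$. The first point of each phase is the center of that phase, by the definition of $c_K$.

\begin{claim}[Potential]\label{clm:pot}
Properties (S1) and (S2) hold, with error $\eta+\omega_i$.
\end{claim}

\begin{proof}
For $x\in K$, property (S1) of $\tilde\Psi$ gives $\Theta_K(Px)\ge\ip zx-R(x)$. This proves the lower bound. For the upper bound, fix $u$ and let $x=x(Z)$ be the maximizer in $(R_{i+1})_K^*(\xi(u))$. Then
\[
\Theta_K(u)\le\eta+\E\big[\ip zx-R(x)\big]+\E\big[\sqrt T\ip Z{Px}-\tfrac12|Px-u|^2\big].
\]
The first expectation is at most $R_K^*(z)$. With $v=x-\E x\in B-B$, the second is at most $\E[\sqrt T\ip Z{Pv}-\frac12|Pv|^2]\le\omega_i$.

For (S2), let $c=c_K(z)$ and $y=c_L(z')$. Put $\zeta=z+P^\top(Pc+\sqrt TZ)$ and $\zeta'=z'+P^\top(Py+\sqrt TZ)$. Apply (S2) for $\tilde\Psi$ with the seminorm of Proposition~\ref{prop:convex}(a), and use Jensen's inequality:
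\[
\E\big[\tilde\Psi_K(\zeta)-\tilde\Psi_L(\zeta')-\ip{\zeta-\zeta'}{\tilde c_L(\zeta')}\big]\ge\tfrac12M(c-y)^2+\tfrac12|P(c-y)|^2 .
\]
Since $\zeta-\zeta'$ is not random, the left side equals $\Psi_K(z)-\Psi_L(z')-\ip{z-z'}y+\frac12|P(c-y)|^2$.
\end{proof}

The next claim says that keeping an outdated center costs little while the potential has dropped by little.

\begin{claim}[Outdated center]\label{clm:stale}
Let $L\subset K$, $c=c_K(z)$ and $\Delta=\Psi_K(z)-\Psi_L(z)$. Then
\[
\tilde\Delta:=\E\big[(\tilde\Psi_K-\tilde\Psi_L)(\xi(Pc))\big]\le\Delta\big(1+12\sqrt{\Delta/T}\big).
\]
\end{claim}

\begin{proof}
Let $y=c_L(z)$. The function $\Theta_L+\frac12|\cdot|^2$ is convex and $\nabla\Theta_L(Py)=0$. Together with (S2), this gives
\begin{equation}\label{eq:excess}
\tilde\Delta-\Delta=\Theta_L(Py)-\Theta_L(Pc)\le\tfrac12|P(c-y)|^2\le\Delta .
\end{equation}
Let $U(h)=(\tilde\Psi_K-\tilde\Psi_L)(z+P^\top(Pc+h))$. Property (S2) of $\tilde\Psi$, with $M=\sqrt2|P\cdot|$, says that $|\nabla U|^2\le U$. Below, $U$ and its derivatives are evaluated at $\sqrt TZ$, so $\E U=\tilde\Delta$. Put
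\[
g=\E\nabla U=Pc-S_L(Pc).
\]
Since $S_L$ is $\frac12$-Lipschitz and fixes $Py$, we have $|P(c-y)|\le2|g|$.

Let $\theta$ be a unit vector with $\ip\theta g=|g|$, and let $X=\ip\theta Z$. Gaussian integration by parts gives
\[
\sqrt T|g|=\E[XU],\qquad
\E[X^2U]=\E U+\sqrt T\,\E[X\partial_\theta U]\le\tilde\Delta+\sqrt{T\tilde\Delta}.
\]
By Cauchy--Schwarz, $T|g|^2\le\tilde\Delta\big(\tilde\Delta+\sqrt{T\tilde\Delta}\big)$. We also have $|g|^2\le\tilde\Delta$. Using the first bound if $\tilde\Delta\le T$ and the second otherwise, we get $|g|^2\le2\tilde\Delta^{3/2}/\sqrt T$. Now \eqref{eq:excess} yields
\[
\tilde\Delta-\Delta\le2|g|^2\le4(2\Delta)^{3/2}/\sqrt T\le12\Delta^{3/2}/\sqrt T.\qedhere
\]
\end{proof}

\begin{claim}[Cost]
The tour length of $\mathcal A_z$ is at most $(1+14\eps_i)\Gamma\big(\Psi_{F_1}(z)-\Psi_{F_n}(z)\big)$.
\end{claim}

\begin{proof}
Insert a return to the center at the end of each phase. At the very end, walk back through the centers. This shows that the tour length is at most the sum of the tour lengths of the phases, plus twice the length of the path through the centers.

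Between the first and last request of a phase, $\Psi$ drops by some $\Delta\le\tau$. By Jensen's inequality, (S3) for $\tilde{\mathcal A}$, and Claim~\ref{clm:stale}, the tour length of the phase is at most
\[
\Gamma\Delta\big(1+12\sqrt{\tau/T}\big)=(1+12\eps_i)\Gamma\Delta .
\]
Between the first requests of two consecutive phases, $\Psi$ drops by some $\Delta>\tau$. By (S2), the two centers are at distance at most $\sqrt{2\Delta/\mu}\le\Delta\sqrt{2/(\mu\tau)}=\sqrt2\eps_i\Delta$.

The sequence $\Psi_{F_t}(z)$ is nonincreasing, so the drops of each kind sum to at most the total drop. Finally, $(1+12\eps_i)\Gamma+2\sqrt2\eps_i\le(1+14\eps_i)\Gamma$ because $\Gamma\ge2$.
\end{proof}

This proves Lemma~\ref{lem:step} and Theorem~\ref{thm:ladder}.

\subsection{Building and Merging Ladders}

Both applications start from a fixed convex function and a Euclidean penalty that doubles at every rung.

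\begin{lemma}\label{lem:build}
Let $\dim H=d$, $\|\cdot\|\le|\cdot|$ and $B=-B$. Let $\phi$ be a convex function on $H$, let $k_0\ge0$ be an integer, and let $\beta_1,\dots,\beta_{k_0}\in(0,12]$. Suppose that:
\begin{enumerate}[(a)]
\item $\osc_B\phi\le d$, and $2^{-k_0}|x|^2\le2d$ on $B$;
\item for $1\le k\le k_0$ and $a=2^{-k}$, the function $\phi+\frac a2|\cdot|^2$ is $(\sqrt a/\beta_k)\|\cdot\|$-convex on $B$;
\item for every $h\ge1$ we can write $Z=Z'+Z''$ with $\E\max_{x\in B}\ip{Z'}x\le2hd$ and $\E|Z''|^2\le de^{-h^2/2}$.
\end{enumerate}
Then $B$ has a ladder of loss $O(1)$ and cost $O(d)\cdot\big(1+\sum_{k=1}^{k_0}k^3\beta_k\big)$.
\end{lemma}

\begin{proof}
Take one rung for each $a=2^j$ with $j\ge-k_0$. At that rung let $R=\phi+\frac a2|\cdot|^2$ and $P=\sqrt a\,I$. Then $R$ is $|P\cdot|$-convex, and $\osc_BR_0\le2d$.

For $a\ge1$, take $\mu=a$ and $T=a^{-1/2}$. The loss of the rung is $a^{-1/8}$, and $\omega\le dT/2$. These terms sum to $O(1)$ and $O(d)$ respectively.

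For $a=2^{-k}$, take $\mu=a/\beta_k^2$ and $T=k^5/\mu$. The loss of the rung is $k^{-5/4}$, which is summable. By (c) with $h=2\sqrt k$,
\[
\omega\le4hd\sqrt{aT}+\tfrac12Tde^{-h^2/2}\le8dk^3\beta_k+72dk^5(2/e^2)^k .\qedhere
\]
\end{proof}

We record a sufficient condition for (c). Let $H$ be a subspace of $\R^D$ with the standard Euclidean norm. Put $\ell_j=\E Z_j^2$, so that $\sum_j\ell_j=d$. Then (c) holds if
\begin{equation}\label{eq:lev}
\sum_j\sqrt{\ell_j}\,|x_j|\le d\qquad\text{for all }x\in B.
\end{equation}
To see this, clip each $Z_j$ to $[-h\sqrt{\ell_j},h\sqrt{\ell_j}]$, and let $Z'$ be the orthogonal projection of the clipped vector onto $H$. Then $\ip{Z'}x\le hd$ on $B$. For a standard normal $G$ we get $\E|Z-Z'|^2\le d\,\E(|G|-h)_+^2\le de^{-h^2/2}$.

Ladders can be rescaled in two ways, for any $\alpha>0$.
\begin{itemize}
\item \emph{Dilation.} The data $\alpha R_0(\cdot/\alpha)$ and $(P_i/\sqrt\alpha,\ \mu_i/\alpha,\ \alpha T_i)$ form a ladder for $\alpha B$. The cost is multiplied by $\alpha$ and the loss is unchanged.
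\item \emph{Amplification.} The data $\alpha R_0$ and $(\sqrt\alpha P_i,\ \alpha\mu_i,\ \alpha T_i)$ form a ladder for $B$. The cost is multiplied by $\alpha$ and the loss by $\alpha^{-1/2}$.
\end{itemize}

\begin{lemma}[Minkowski sums]\label{lem:sum}
Let $l$ range over a finite set of positive integers. If each $B_l\subset H$ has a ladder of cost $V_l$ and loss at most $\eps$, then $\sum_lB_l$ is $\big(3e^{28\eps}\sum_ll^5V_l\big)$-chaseable.
\end{lemma}

\begin{proof}
It suffices to chase in $\prod_lB_l$ with the norm $\sum_l\|x_l\|$. We then replace each request $F$ by $\{(x_l)_l\in\prod_lB_l:\sum_lx_l\in F\}$ and play $\sum_lx_l$.

Amplify ladder $l$ by $l^5$, and start from the sum of the initial functions. We interleave the rungs, letting those of ladder $l$ act on $x_l$ alone. At each step, let $\mu^{(l)}$ be the parameter of the first unused rung of ladder $l$. We use the rung for which $\mu^{(l)}/l^2$ is least.

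By Cauchy--Schwarz, the current penalty is $\sqrt\mu\sum_{l'}\|x_{l'}\|$-convex whenever $1/\mu\ge\sum_{l'}1/\mu^{(l')}$. Since $\sum_{l'}l'^{-2}\le2$, our choice of $l$ allows $\mu=\mu^{(l)}/(2l^2)$. These values tend to infinity, because no rung is used twice. We have obtained a ladder of cost at most $\sum_ll^5V_l$ and loss at most
\[
\sum_l(2l^2)^{1/4}\,l^{-5/2}\eps\le2\eps .
\]
Now apply Theorem~\ref{thm:ladder}.
\end{proof}

\subsection{2-Concave Norms}\label{sec:concave}

We prove the upper bound in Theorem~\ref{thm:concave}. Let $H\subset\R^D$ be the subspace. We delete every coordinate that vanishes on all of $H$. Put
\[
\mathcal W=\conv\{f^2:\ f\in\R^D,\ \|f\|_*\le1\},\qquad
\gamma(w)=\min\{s\ge0:\ w\in s\mathcal W\}\quad(w\in\R_+^D).
\]
Here $\|\cdot\|_*$ is the dual norm on $\R^D$. The set $\mathcal W$ is compact, convex and downward closed in $\R_+^D$. The function $\gamma$ is subadditive, and $\gamma(f^2)\le\|f\|_*^2$. We use $2$-concavity only through the inequality
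\begin{equation}\label{eq:conc}
\sum_j\sqrt{w_j}\,|x_j|\le\kappa\sqrt{\gamma(w)}\,\|x\| .
\end{equation}
To prove it, we may assume that $x\ge0$ is supported where $w>0$, and that $w=\sum_i\lambda_if_i^2$ is a convex combination with $f_i\ge0$ and $\|f_i\|_*\le1$. Put $y_i=\sqrt{\lambda_i}\,f_ix/\sqrt w$, coordinatewise on the support of $w$. Then $\sum_iy_i^2=x^2$, so
\[
\ip{\sqrt w}x=\sum_i\sqrt{\lambda_i}\ip{f_i}{y_i}\le\Big(\sum_i\|y_i\|^2\Big)^{1/2}\le\kappa\|x\| .
\]

\begin{lemma}[Change of density]\label{lem:lewis}
After multiplying the coordinates by suitable positive numbers, we have $\sum_jw_j\le\gamma(w)$ for all $w\ge0$, and $\gamma(\ell)\le d$. Here $\ell_j=\E Z_j^2$ for the standard Gaussian vector $Z$ of $H$.
\end{lemma}

\begin{proof}
Let $\mathcal T=\{t\in\R_+^D:\ip tw\le1\text{ for all }w\in\mathcal W\}$. This set is compact and convex, and it contains a strictly positive vector. Let the columns of $Q$ be a basis of $H$. Minimize $\log\det(Q^\top\diag(t)^{-1}Q)$ over strictly positive $t\in\mathcal T$. No row of $Q$ is zero, so this function tends to infinity as any $t_j\to0$, and a minimizer $t$ exists.

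Replace $x_j$ by $x_j/\sqrt{t_j}$. This leaves $\kappa$ unchanged and makes the all-ones vector the minimizer. That vector lies in $\mathcal T$, which is the first assertion.

We may now take $Q$ to have orthonormal columns, so that $\ell_j$ is the squared length of its $j$-th row. The derivative towards any $t\in\mathcal T$ is $-\sum_j\ell_j(t_j-1)$, and it is nonnegative. Thus $\ip t{\ell/d}\le1$ on $\mathcal T$. As $\mathcal W$ is convex and downward closed, separation gives $\ell/d\in\mathcal W$.
\end{proof}

We work in these coordinates. The first assertion gives $|f|\le\|f\|_*$, and hence $\|x\|\le|x|$. Our penalty is
\[
\phi(x)=\sup_{w\in\R_+^D}\Big(\sum_j\chi(x_j,w_j)-2\gamma(w)\Big),\qquad\text{where }\chi(s,w)=\sqrt{w(s^2+w)} .
\]
It is convex, as a supremum of convex functions. Since $\chi(s,w)\le\sqrt w|s|+w$, Lemma~\ref{lem:lewis} and \eqref{eq:conc} give
\begin{equation}\label{eq:range}
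0\le\phi(x)\le\sup_{u\ge0}\big(\kappa\sqrt u\,\|x\|-u\big)=\tfrac14\kappa^2\|x\|^2 .
\end{equation}

The next lemma is the heart of the proof. It shows that adding a weak Euclidean penalty of strength $a$ to $\phi$ produces convexity of strength $a^{2/3}\gg a$ in the given norm.

\begin{lemma}\label{lem:penalty}
For $0<a\le1$, the function $R=\phi+\frac a2|\cdot|^2$ is $\frac1{12}a^{1/3}\|\cdot\|$-convex.
\end{lemma}

\begin{proof}
We first show that for all real $s,v,f$ and all $w\ge0$,
\begin{equation}\label{eq:point}
\tfrac12\chi(s+v,w+f^2)+\tfrac12\chi(s-v,w+f^2)-\chi(s,w)+\tfrac a2v^2\ \ge\ \tfrac16a^{1/3}|fv| .
\end{equation}
For $f=0$ this follows from convexity in $s$. Otherwise, put $W=w+f^2$ and $\rho=\sqrt{1+s^2/W}$. At the point $(s,W)$ we have
\[
\chi=\rho W,\qquad \partial_w\chi\ge\rho/2,\qquad \partial_s^2\chi=\rho^{-3}.
\]
As $\chi$ is concave in $w$, the left side of \eqref{eq:point} is at least
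\[
\tfrac12\rho f^2+G+\tfrac a2v^2,\qquad\text{where }G=\tfrac12\chi(s+v,W)+\tfrac12\chi(s-v,W)-\chi(s,W)\ge0 .
\]
There are three cases.
\begin{itemize}
\item If $\rho\ge a^{-1/3}$, then $\frac12\rho f^2+\frac a2v^2\ge\sqrt{\rho a}\,|fv|\ge a^{1/3}|fv|$.
\item If $|v|\ge2\rho\sqrt W$, then $G\ge\sqrt W|v|-\rho W\ge\frac12\sqrt W|v|\ge\frac12|fv|$.
\item Otherwise $\sqrt{1+u^2/W}\le3\rho$ whenever $|u-s|\le|v|$. So $G\ge v^2/(54\rho^3)$, and
\[
\tfrac12\rho f^2+G\ge\frac{|fv|}{\sqrt{27}\,\rho}\ge\tfrac16a^{1/3}|fv| .
\]
\end{itemize}
This proves \eqref{eq:point}.

Now let $x,v,f\in\R^D$ and $w\in\R_+^D$. Use the weights $w+f^2$ in the suprema that define $\phi(x\pm v)$, and recall that $\gamma(w+f^2)\le\gamma(w)+\|f\|_*^2$. Summing \eqref{eq:point} over the coordinates and taking the supremum over $w$ gives
\[
\tfrac12R(x+v)+\tfrac12R(x-v)-R(x)\ge\tfrac16a^{1/3}\ip fv-2\|f\|_*^2 .
\]
The maximum of the right side over $f$ is $a^{2/3}\|v\|^2/288$.
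\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:concave}]
We apply Lemma~\ref{lem:build} to $B=\{x\in H:\|x\|\le\sqrt d/\kappa\}$. Condition (a) holds by \eqref{eq:range} once $k_0$ is large enough. Condition (b) holds with $\beta_k=12\cdot2^{-k/6}$, by Lemma~\ref{lem:penalty}. Inequality \eqref{eq:conc} with $w=\ell$ gives \eqref{eq:lev}, so (c) holds.

The sum $\sum_kk^3\beta_k$ is bounded independently of $k_0$. By Theorem~\ref{thm:ladder}, $B$ is $O(d)$-chaseable. Hence the unit ball is $O(\kappa\sqrt d)$-chaseable, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\subsection{Symmetric Norms}\label{sec:sym}

We prove the upper bound in Theorem~\ref{thm:sym}. Scale the movement norm so that $b_r=1$; then $\|\cdot\|\le|\cdot|$. For $u>0$ and an integer $1\le q\le r$, let
\[
B(u,q)=\Big\{x:\ \sum_is_i(x)\le u,\ \ s_1(x)\le u/q\Big\}.
\]

\begin{lemma}\label{lem:piece}
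The body $B(u,q)$ has a ladder of loss $O(1)$ and cost $O\big(\varrho u\max_{q\le m\le r}b_m\log^5(er/m)\big)$.
\end{lemma}

\begin{proof}
By dilation we may take $u=\varrho r$, so that $\varrho u=d$. We apply Lemma~\ref{lem:build} with
\[
k_0=\lfloor\log_2(r/q)\rfloor,\qquad\phi(x)=\sum_i\psi(s_i(x)),\qquad\psi(t)=\varrho\sqrt{\varrho^2+t^2}.
\]
Condition (a) holds because $\osc\phi\le\varrho u$ and $|x|^2\le u^2/q=dr/q$ on the body. Condition (c) follows from \eqref{eq:lev} for vectors. For matrices it holds with $Z''=0$, since $u\,\E s_1(Z)\le2d$.

For (b), fix $1\le k\le k_0$, put $m_k=\lceil r2^{-k/4}\rceil$, and let $x\in B(u,q)$. Call $s_i(x)$ \emph{large} if it exceeds $\varrho2^{k/4}$. At most $m_k$ of the values are large, and $\psi''(t)\ge\frac132^{-3k/4}$ for $|t|\le\varrho2^{k/4}$. We claim that every direction $v$ has an orthogonal decomposition $v=v'+v''$ with
\begin{equation}\label{eq:split}
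\operatorname{rank}v''\le2m_k,\qquad\partial_v^2\phi(x)\ge\tfrac132^{-3k/4}|v'|^2 .
\end{equation}
For vectors, let $v''$ be the restriction of $v$ to the large coordinates.

For matrices, we have $\phi(x)=\frac12\tr\psi(\hat x)$, where $\hat x=\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$. All terms in \eqref{eq:dk} are nonnegative; in particular $\phi$ is convex. The spectral projection of $\hat x$ onto $[-\varrho2^{k/4},\varrho2^{k/4}]$ is $\diag(\Pi_1,\Pi_2)$, where $\Pi_1$ and $\Pi_2$ have corank at most $m_k$. Keeping only the terms of \eqref{eq:dk} with both eigenvalues in this interval gives \eqref{eq:split} with $v'=\Pi_1v\Pi_2$.

The element $v''$ is a sum of two orthogonal elements of rank at most $m_k$. Hence $\|v\|\le|v'|+\sqrt2\,b_{m_k}|v|$. With $a=2^{-k}$, \eqref{eq:split} now gives
\[
\sqrt a\,\|v\|\le\beta_k\big(\partial_v^2\phi(x)+a|v|^2\big)^{1/2},\qquad\text{where }\beta_k=\sqrt3\,2^{-k/8}+\sqrt2\,b_{m_k}.
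\]
This is (b). Finally, $q\le m_k\le2r2^{-k/4}$, so $k=O(\log(er/m_k))$. Writing $k^3=k^{-2}k^5$ and using $b_r=1$, we get
\[
1+\sum_{k\le k_0}k^3\beta_k=O\Big(\max_{q\le m\le r}b_m\log^5\frac{er}m\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sym}]
A symmetric norm does not increase if we keep only the $m$ largest values $s_i$ and replace each of them by their average. Hence
\[
\sigma_m=\max_{x\in B_\circ}\sum_{i\le m}s_i(x).
\]
So $\sigma_m$ is nondecreasing and $\sigma_m/m$ is nonincreasing.

For $l\ge1$, let $u_l=2^{1-l}\sigma_r$ and $I_l=\{i:u_l/2<\sigma_i\le u_l\}$. The nonempty sets $I_l$ are intervals that partition $\{1,\dots,r\}$; we discard the empty ones. Let $q_l=\min I_l$. Write $x\in B_\circ$ as $\sum_lx_l$, where $x_l$ keeps the values $s_i(x)$ with $i\in I_l$. These values sum to at most $u_l$, and each is at most $\sigma_{q_l}/q_l\le u_l/q_l$. Therefore
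\[
B_\circ\subset\sum_lB(u_l,q_l).
\]
By Lemmas~\ref{lem:sum} and~\ref{lem:piece}, $B_\circ$ is $V$-chaseable with
\[
V=O(\varrho)\sum_ll^{-2}\max_{m\ge q_l}\Big(l^7u_l\,b_m\log^5\frac{er}m\Big).
\]

Consider $m\ge q_l$. It lies in $I_{l'}$ for some $l'\le l$, so $u_l\le2^{1+l'-l}\sigma_m$. Also $m/r\le\sigma_m/\sigma_r\le2^{1-l'}$, so $l'=O(\log(er/m))$. Since $l\le l'(1+l-l')$, we get
\[
l^7u_l=O(l'^7\sigma_m)=O\big(\sigma_m\log^7(er/m)\big).
\]
Thus $V=O(\varrho\max_mA_m\log^{12}(er/m))$. On $B_\circ$ we have $\|x\|\le|x|\le\sigma_r=A_r$, and Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), (b) and (c), the quantity $A_m$ equals $m^{\max\{1/2,\,1-1/p\}}$, $m/\sqrt{\min\{m,k\}}$ and $m^\beta$ respectively. In (a) and (b) we have $A_m\le\sqrt{m/r}\,A_r$, so the growth condition holds with an absolute constant. In (c) it holds with a constant that depends on $\beta$.

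For (d), take $\|\cdot\|=|\cdot|$ and $\|x\|_\circ=\sum_is_i(x)\log^{12}(ed/i)$. Then $b_m=1$ and $\sigma_m\le\log^{-12}(ed/m)$, so $\CR=O(1)$. The sparse bound follows from Cauchy--Schwarz, since $\log(ed/i)\le\log(ed/k)\log(ek/i)$ for $i\le k$, and $\sum_{i\le k}\log^{24}(ek/i)=O(k)$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

The lower bounds in both theorems use one adversary, which extends those of \cite{FL93,BKL20}. It keeps a point $x_t\in F_t$, starting from $x_0=0$ and $F_0=H$.

In round $t$ it picks a linear subspace $E_t$ with $x_{t-1}+E_t\subset F_{t-1}$, and a functional $f_t$ with $\|f_t\|_*=1$. Let $g_t$ be the orthogonal projection of $f_t$ onto $E_t$. The values of $f_t$ at the two points $x_{t-1}\pm g_t/|g_t|$ differ by $2|g_t|$. Let $x_t$ be the one whose value is farther from $\ip{f_t}{v_{t-1}}$, and request
\[
F_t=F_{t-1}\cap\{x:\ip{f_t}x=\ip{f_t}{x_t}\}.
\]
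The player pays at least $|g_t|$ in this round, and $\OPT\le\|x_n\|_\circ$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:concave}]
Use the Euclidean norm of John's theorem. Let $E_t$ be the orthogonal complement of $f_1,\dots,f_{t-1}$. Averaging over John's random vector, we find $f_t$ with $|g_t|^2\ge(d-t+1)/d$. In $d$ rounds the player pays at least $\sum_{j\le d}\sqrt{j/d}\ge\frac23d$. The steps $x_t-x_{t-1}$ are orthonormal, so $\OPT\le|x_d|=\sqrt d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sym}]
We freeze large coordinates, as in the random walk of Lovett and Meka~\cite{LM15}. We maintain $|x_t|^2=t$ and $s_1(x_t)\le\varrho+1$.

At most $(t-1)/\varrho^2$ of the values $s_i(x_{t-1})$ exceed $\varrho$. Let $E_t$ consist of the directions that are orthogonal to $f_1,\dots,f_{t-1}$ and to $x_{t-1}$, and that vanish on the corresponding coordinates. For matrices, the last requirement means that the direction annihilates the corresponding left and right singular vectors. It imposes at most $2(t-1)$ linear conditions in either setting. A unit step in $E_t$ preserves both invariants. The codimension of $E_t$ is at most $4(t-1)$, which is at most $d/2$ for $t\le n:=\lceil d/8\rceil$.

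By duality there is a functional $f$ with $\|f\|_*=1$ and $|f|=b_r$. Apply a uniformly random signed permutation to it or, for matrices, independent uniformly random orthogonal maps on both sides. The result has dual norm $1$ and second moment $(b_r^2/d)I$. So we can choose $f_t$ with $|g_t|\ge b_r/\sqrt2$.

The player pays at least $db_r/(8\sqrt2)$, while $\OPT\le2\varrho\|\one_r\|_\circ=2\varrho r/\sigma_r$. The ratio is at least $\varrho A_r/(16\sqrt2)\ge\varrho A_r/23$.
\end{proof}

\paragraph{The role of 2-concavity.}
For an individual norm the ratio can be much smaller than $\kappa\sqrt d$. However, $\kappa$ is exactly the right parameter once each coordinate may be replaced by a weighted Euclidean norm.

\begin{prop}\label{prop:kappa}
Fix an unconditional norm on $\R^D$ with $2$-concavity constant $\kappa$. Consider the norms $z\mapsto\|(\sum_{i\le d}z_i^2y_i^2)^{1/2}\|$ on $\R^d$, for all $d$ and all nonzero $y_1,\dots,y_d\in\R^D$. The supremum of $\CR/\sqrt d$ over these norms is $\Theta(\kappa)$.
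\end{prop}

\begin{proof}
Each of these norms is unconditional with $2$-concavity constant at most $\kappa$, so Theorem~\ref{thm:concave} gives the upper bound. For the lower bound, request $z_i=\pm1$ in round $i$, with the sign farther from the player. This shows that
\[
\CR\ge\sum_i\|y_i\|\Big/\Big\|\Big(\sum_iy_i^2\Big)^{1/2}\Big\| .
\]
Now replace each $y_i$ by $k_i=\lceil t\|y_i\|^2\rceil$ copies of $y_i/\sqrt{k_i}$. The denominator is unchanged, and the dimension becomes $\sum_ik_i$. As $t\to\infty$, the numerator divided by $(\sum_ik_i)^{1/2}$ tends to $(\sum_i\|y_i\|^2)^{1/2}$.
\end{proof}

\paragraph{The role of the growth condition.}
The last example uses the harmonic adversary familiar from metrical task systems~\cite{BLS92}.

\begin{prop}\label{prop:log}
Let $d=k^2$ with $k\ge2$, and let both norms on $\R^d$ be $\max\{\|x\|_\infty,\|x\|_1/k\}$. Then $A_d=\sqrt d$, but $\CR=\Omega(\sqrt d\log d)$.
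\end{prop}

\begin{proof}
Here $b_d=1$ and $\sigma_d=k$. Split the coordinates into $k$ blocks of size $k$, and first request that every block be a probability vector. Suppose that a block has $j\ge2$ coordinates that are not yet forced to be zero. The player has value at least $1/j$ on one of them. We force that coordinate to be zero, and the player pays at least $1/j$. In total it pays at least $k\sum_{j=2}^k1/j$. The final request is a single point with $k$ entries equal to $1$ and the others zero, so $\OPT=1$.
\end{proof}

\end{document}
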